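# Calculating RKHS Weightings of Neural Networks Exactly

Claude

*Autonomous unpublished manuscript*

## Abstract

An RKHS weighting is a random feature model $f(x)=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)]$ whose weight function lies in a reproducing kernel Hilbert space. Its appeal is that the expectation can be calculated instead of sampled, but the known examples use a single neuron or stump as $\phi$. We determine how far exact calculation extends when $\phi$ is a sign or ReLU network, $p$ is Gaussian, and the kernel is Gaussian or exponential. For multilayer perceptrons of fixed depth, we prove a dichotomy. If no two consecutive layers are wide, the features can be calculated in time polynomial in the width and in the number of correct digits. Otherwise they are #P-hard, even for algorithms that need to succeed on only an inverse-polynomial fraction of the sampled features. In particular, the predictive mean of a network with independent Gaussian weights is tractable with two hidden layers and #P-hard with three. Our algorithm handles every feedforward architecture, with an exponent proportional to its treewidth, and this is optimal under the exponential time hypothesis. Finally, we show that the implicit kernel of the model is tractable for every multilayer perceptron of fixed depth. The best predictor over the entire RKHS can therefore be calculated exactly even when a single random feature cannot.

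## 1 Introduction

Many predictors in machine learning are averages of simpler ones. Majority votes, Bayesian neural networks and random feature models (Rahimi & Recht, 2009; Bach, 2017) can all be written as

$$f(x)=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)], \tag{1}$$

with a **base predictor** $\phi$, a distribution $p$ and a **weight function** $\alpha$. The average is usually replaced by a sample, and each additional correct digit then costs a hundred times more work.

Dubé, Marchand & LeBlanc (hereafter Dubé et al.) avoid this approximation by taking $\alpha$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$ of kernel $\mathcal K$. Their algorithms draw $u_1,\dots,u_T$ from $p$ and fit a linear combination of the **feature integrals** $\Phi(u_t,\cdot)$, where

$$\Phi(u,x):=\mathbb E_{w\sim p}[\mathcal K(u,w)\phi(w,x)]. \tag{2}$$

They give formulas for five instantiations, in which $\phi$ is one neuron or one decision stump. The first open issue on their list is that every new base predictor brings a new integral, for which no formula may exist. They also observe that the optimal weight function could be found without any sampling from the **implicit kernel**

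$$\mathcal K_{\mathcal X}(x,x'):=\mathbb E_{w\sim p}\,\mathbb E_{w'\sim p}[\mathcal K(w,w')\phi(w,x)\phi(w',x')], \tag{3}$$

but they set this double integral aside as too difficult.

We settle both questions for fixed-depth multilayer perceptrons built from their two activations. We call a calculation exact if its cost is polynomial in the size of the problem and in the number of correct digits. We obtain four results.

- **An algorithm for every architecture.** Equation (2) can be calculated exactly for every network of bounded treewidth, at any depth (Theorem 5.1). This includes networks with two hidden layers of any width.
- **A dichotomy.** For multilayer perceptrons, Equation (2) is tractable if no two consecutive layers are wide, and is #P-hard otherwise. Hardness persists for the randomly sampled features that the learning algorithms use, at every polynomially bounded bandwidth (Theorem 6.3).
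- **An optimal exponent.** Under the exponential time hypothesis, the exponent of our algorithm is optimal up to a constant factor (Theorem 6.4).
- **Exact learning at every fixed depth.** Equation (3) is tractable on both sides of the dichotomy (Theorem 5.2). The double integral is thus the easier of the two.

Sections 2 and 3 give background, and Section 4 defines the model. Section 5 contains the algorithms and Section 6 the lower bounds. Section 7 lists what remains open. The longer proofs are in Appendix A.

## 2 Basic notions

### 2.1 Neural networks

A **network** is a directed acyclic graph of neurons, one of which is the output $o$. Each neuron receives a **connection** from the constant 1 (its bias), from each of its parents, and possibly from coordinates of the instance $x$. There are $n$ connections, and connection $e$ has its own weight $w_e$. The **pre-activation** of neuron $i$ is

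$$z_i=\sum_{e\to i}w_eh_e,$$

where $h_e$ is the value at the source of $e$. This value is 1, a coordinate of $x$, or $\chi(z_j)$ for a parent $j$. The **activation** $\chi$ is either the sign or the ReLU. The network computes $\phi(w,x):=\chi(z_o)$. Its **depth** $L$ is the largest number of neurons on a path.

A **multilayer perceptron** (MLP) has layers of widths $(N_1,\dots,N_L)$, with $N_L=1$. Consecutive layers are fully connected, and only the first layer reads $x$.

A **tree decomposition** of a network is a tree of sets of neurons, called bags. Adjacent neurons must share a bag, and the bags containing a given neuron must form a nonempty subtree. The **treewidth** is the smallest $k$ for which bags of size $k+1$ suffice. Inputs and biases do not count as vertices.

### 2.2 Exact calculation

All inputs are rational, and $b$ denotes the number of requested bits. A problem has **size** at most $M\ge2$ if $M$ bounds its description length and the numbers $n$, $b$, $\|u\|$, $\|x\|$, $\|x'\|$, $\sigma^{\pm1}$ and $\gamma^{\pm1}$. Here $\sigma$ and $\gamma$ are the scales of $p$ and $\mathcal K$.

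To **calculate** a quantity is to return it with error at most $2^{-b}$. The calculation is **exact** if it takes $\operatorname{poly}(M)$ bit operations. The formulas of Dubé et al. are exact in this sense, and Monte Carlo sampling is not. When $u$ is a real random vector, an algorithm reads its binary digits on demand.

### 2.3 Counting complexity

The problem #SAT asks for the number of satisfying assignments of a formula in conjunctive normal form. It is complete for the class #P. The equality $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$ would make this problem, and all of NP, solvable in randomized polynomial time. The **exponential time hypothesis** (ETH) states that, for some $c>0$, 3-SAT on $q$ variables cannot be solved in time $\mathcal O(2^{cq})$.

**Theorem 2.1** (Cai, Pavan & Sivakumar, 1999). *Suppose that a randomized polynomial-time algorithm computes the permanent of an inverse-polynomial fraction of the matrices of each order, over a finite field that is larger than the inverse of that fraction by a sufficient polynomial. Then $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$.*

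The permanent of a nonnegative integer matrix is the number of solutions of a formula of polynomial length. The conclusion therefore holds if #SAT can be solved in randomized polynomial time with inverse-polynomial success probability on every formula. We use the theorem in this form.

## 3 Related work

### 3.1 Averages of networks over their weights

The Gaussian average of one neuron has a closed form, which PAC-Bayesian learning has long used (Germain et al., 2009). Letarte et al. (2019) and Fortier-Dubois et al. (2023) average deeper sign networks by summing over activation patterns. Their cost is exponential in the width. For ReLU networks, the usual deterministic methods propagate approximate moments (Hernández-Lobato & Adams, 2015; Wu et al., 2019).

With centered weights, the output distribution at a single input is known exactly (Zavatone-Veth & Pehlevan, 2021; Noci et al., 2021). For two inputs, there are formulas for one layer or infinite width (Cho & Saul, 2009), and expansions in the inverse width (Yaida, 2020).

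### 3.2 Hardness of integration

Inference in Bayesian networks is hard in the worst case (Cooper, 1990; Roth, 1996). So is accurate integration of a fixed neural network over its *inputs* (Feischl & Zehetgruber, 2025). Feischl et al. (2026) and Wu et al. (2026) give recent algorithms for the latter problem. Our setting differs in two ways: every weight carries the same noise, and the center $u$ is random instead of adversarial.

Reductions from worst cases to random ones by interpolation go back to Lipton (1991). Aaronson & Arkhipov (2013) adapted them to Gaussian permanents, for algorithms that succeed with probability above $3/4$. Bouland et al. (2021) made such reductions robust to numerical error using an NP oracle. Gamarnik & Kızıldağ (2021) reach inverse-polynomial success probability for spin glass partition functions, using exact arithmetic on rounded inputs.

## 4 RKHS weightings of neural networks

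### 4.1 Model definition and assumptions

**Assumption 1 (A1).** The base predictor $\phi$ is a sign or ReLU network, and $p=\mathcal N(0,\sigma^2I_n)$. The kernel is either Gaussian, $\mathcal K(u,w)=e^{-\|u-w\|^2/2\gamma^2}$, or exponential, $\mathcal K(u,w)=e^{\langle u,w\rangle/2\gamma^2}$ with $\gamma>\sigma$.

With one neuron, A1 gives the instantiations RWSign, RWRelu, RWExpSign and RWExpRelu of Dubé et al., applied to $\tilde x:=(1,x)$.

**Assumption 2 (A2).** We consider a family of MLPs of fixed depth, indexed by $N$. Each layer is either **narrow**, with a fixed width, or **wide**, with width $N$. The parameters $\sigma$ and $\gamma$ are computable in time $\operatorname{poly}(N)$, and $\sigma^{\pm1},\gamma^{\pm1}\le\operatorname{poly}(N)$.

A2 allows constant bandwidths. It also allows the scaling $\gamma^2\propto n\sigma^2$ that Dubé et al. recommend in high dimension.

### 4.2 Reduction to Gaussian averages

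Define $\beta$, $\zeta$ and $c(u)$ as follows.

| Kernel | $\beta$ | $\zeta^2$ | $c(u)$ |
|---|---|---|---|
| Gaussian | $\frac{\sigma^2}{\sigma^2+\gamma^2}$ | $\beta\gamma^2$ | $(1+\sigma^2/\gamma^2)^{-n/2}e^{-\lVert u\rVert^2/(2\sigma^2+2\gamma^2)}$ |
| Exponential | $\frac{\sigma^2}{2\gamma^2}$ | $\sigma^2$ | $e^{\sigma^2\lVert u\rVert^2/8\gamma^4}$ |

Table 1: Constants of the two kernels.

We call $F(v,x):=\mathbb E_{w\sim\mathcal N(v,\zeta^2I)}[\phi(w,x)]$ the **predictive mean**.

**Lemma 4.1.** *Assume A1. Then*

$$\Phi(u,x)=c(u)F(\beta u,x),\qquad \mathcal K_{\mathcal X}(x,x')=c_0\,\mathbb E[\phi(w,x)\phi(w',x')].$$

*In the second formula, $c_0=\big(\zeta^4/(\sigma^4(1-\beta^2))\big)^{n/2}$. The pairs $(w_e,w'_e)$ are independent centered Gaussians with variance $\zeta^2/(1-\beta^2)$ and correlation $\beta$.*

*Proof.* Completing the square shows that $\mathcal K(u,w)p(w)$ is $c(u)$ times the density of $\mathcal N(\beta u,\zeta^2I)$. Hence $\mathcal K(w,w')p(w)p(w')$ is proportional to a symmetric Gaussian density with these conditional laws. This determines the variance and the correlation. Evaluating at $w=w'=0$ gives $c_0$. $\square$

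The numbers $\zeta^{\pm1}$, $1/\beta$ and $1/(1-\beta)$ are at most $\operatorname{poly}(M)$, while $c(u)^{\pm1}$ and $c_0^{\pm1}$ are at most $2^{\operatorname{poly}(M)}$. Calculating $\Phi$ and calculating $F$ are therefore polynomially equivalent.

**Lemma 4.2.** *Suppose that the weights are independent, and that $M$ bounds $n$, $\|x\|$ and the $L^4$-norm of each weight. Then all pre-activations and the output have $L^4$-norm at most $M^{2L+1}$.*

*Proof.* Each $w_e$ is independent of $h_e$, so $\|z_i\|_4\le M^2\max_{e\to i}\|h_e\|_4$. Induct on the depth. $\square$

### 4.3 Two examples

Consider a sign MLP of widths $(N,1)$. Hidden neuron $j$, with mean weights $v_j$, has expected value $e_j=\operatorname{erf}\big(\langle v_j,\tilde x\rangle/(\sqrt2\zeta\|\tilde x\|)\big)$. Let $a_0,\dots,a_N$ be the mean weights of the output neuron. Fourier inversion gives

$$F(v,x)=\frac2\pi\int_0^\infty e^{-\zeta^2(N+1)\omega^2/2}\operatorname{Im}\Big[e^{\mathrm i\omega a_0}\prod_{j=1}^N(\cos\omega a_j+\mathrm i\,e_j\sin\omega a_j)\Big]\frac{\mathrm d\omega}{\omega}. \tag{4}$$

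One auxiliary variable replaces a sum over $2^N$ activation patterns.

For a single sign neuron, Lemma 4.1 and the classical arcsine identity give

$$\mathcal K_{\mathcal X}(x,x')=\frac{2c_0}{\pi}\arcsin\Big(\beta\frac{\langle\tilde x,\tilde x'\rangle}{\|\tilde x\|\|\tilde x'\|}\Big).$$

The next section extends both examples.

## 5 Calculating the model

### 5.1 Feature integrals

**Theorem 5.1.** *Assume A1. For a network of treewidth $k$ and of any depth, $\Phi(u,x)$ can be calculated deterministically in time $M^{\mathcal O(k+1)}$.*

See Appendix A.1 for the proof, which Algorithm 1 summarizes.

---

**Algorithm 1** Calculation of a feature integral

**input** A network, $u$, $x$, $\sigma$, $\gamma$, $b$

1. Write $F(\beta u,x)$ as an integral over the pre-activations.
2. Add one Laplace variable per neuron, so that each factor involves at most two adjacent neurons (Equation (6)).
3. Discretize every variable on a logarithmic scale with $\operatorname{poly}(M)$ nodes.
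4. Evaluate the resulting sum along a tree decomposition.

**output** The sum multiplied by $c(u)$

---

Ordinary inference in graphical models (Lauritzen & Spiegelhalter, 1988) is exponential in the number of parents of a neuron. Step 2 removes this cost. Such auxiliary variables are common in statistical physics, and Savicky & Vomlel (2007) use a discrete analogue. We also bend the contour of integration, in the spirit of Talbot (1979). This makes step 3 possible even though ReLU activations can grow exponentially with depth.

**Corollary 5.1.1.** *Assume A1. For an MLP with $L\ge2$, let $k:=\max_\ell\min(N_\ell,N_{\ell+1})$. Then $\Phi(u,x)$ can be calculated in time $M^{\mathcal O(k)}$.*

*Proof.* Call a layer large if it has more than $k$ neurons. No two large layers are consecutive. Make a bag from each pair of consecutive layers that are not large. Also make a bag from each neuron of a large layer together with the adjacent layers. Ordered by depth, these bags form a tree decomposition, and each has at most $2k+1$ neurons. $\square$

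### 5.2 The implicit kernel

In Equation (2), the center $u$ gives each neuron its own mean. In Equation (3), the neurons of a layer are exchangeable, and a layer influences the next one only through a $2\times2$ Gram matrix. This observation underlies the finite-width expansions of Section 3.1. It also leads to an exact algorithm.

**Theorem 5.2.** *Assume A1 and fix $L$. For every MLP of depth $L$, whatever its widths, $\mathcal K_{\mathcal X}(x,x')$ can be calculated deterministically in time $\operatorname{poly}(M)$. For the sign activation, the polynomial does not depend on $L$.*

See Appendix A.2 for the proof.

### 5.3 Learning the model exactly

Write $\Lambda\alpha$ for the predictor of Equation (1).

**Corollary 5.2.1.** *In the setting of Theorem 5.2, consider a sample $\{(x_i,y_i)\}_{i=1}^m$ and $\lambda>0$. Suppose that $M$ also bounds $1/\lambda$ and the description length and magnitudes of the sample. Define*

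$$\alpha_{\mathcal S}:=\operatorname*{argmin}_{\alpha\in\mathcal H}\ \frac1m\sum_{i=1}^m(\Lambda\alpha(x_i)-y_i)^2+\lambda\|\alpha\|_{\mathcal H}^2.$$

*Then $\Lambda\alpha_{\mathcal S}(x)$ can be calculated in time $\operatorname{poly}(M)$.*

*Proof.* By the representer theorem (Dubé et al., Section 4.5), $\Lambda\alpha_{\mathcal S}(x)=\mathbf k^\top(G+m\lambda I)^{-1}\mathbf y$, where $G_{ij}=\mathcal K_{\mathcal X}(x_i,x_j)$ and $\mathbf k_i=\mathcal K_{\mathcal X}(x_i,x)$. The inverse has norm at most $M$, and the entries are at most $2^{\operatorname{poly}(M)}$. It is therefore enough to know $\operatorname{poly}(M)$ bits of each entry. $\square$

The least squares algorithm of Dubé et al. minimizes this objective over the span of $T$ sampled features. The corollary minimizes it over all of $\mathcal H$.

## 6 Limits of exact calculation

### 6.1 Hardness of the worst feature

**Theorem 6.1.** *Assume A1 and A2, and fix any instance $x$. If two consecutive layers are wide, then calculating $\Phi(u,x)$ is #P-hard.*

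See Appendix A.3 for the proof. The sign case is a short variant of the classical reductions for Bayesian networks. The ReLU case needs more care, because its neurons are continuous and their noise cannot be made exponentially small. We arrange that all solutions of the counting problem contribute the same unknown amount, and then divide that amount out.

### 6.2 Hardness of sampled features

Theorem 6.1 uses centers that sampling would essentially never produce. To reach sampled centers, we use the fact that $\Phi(\cdot,x)$ is an entire function. The next lemma recovers a distant value of such a function from evaluations that are mostly wrong.

**Lemma 6.1.** *Let $A\ge b\ge1$ be integers and $\delta,\Delta\in(0,1]$ be rationals. There are integers $I$ and $b'$, polynomial in $A$, $1/\delta$ and $\log(1/\Delta)$, and a polynomial-time algorithm with the following property. Let $f$ be entire, with $|f(t)|\le2^A$ for $|t|\le5$, and put $t_i=i\Delta/I$. Suppose that at least $\delta I$ of the rationals $y_1,\dots,y_I$ satisfy $|y_i-f(t_i)|\le2^{-b'}$. From these rationals, the algorithm lists at most $\sqrt I$ numbers, one of which is within $2^{-b}$ of $f(1)$.*

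The proof, in Appendix A.4, combines the auxiliary polynomial of Sudan (1997) with a zero-counting estimate familiar from transcendence theory. Arora & Khot (2003) treat a related problem for noisy polynomials. The lemma gives a reduction that is valid for every base predictor.

**Theorem 6.2.** *Let $p$ and $\mathcal K$ be as in A1, and let $\phi$ be any base predictor with $\|\phi(\cdot,x)\|_{L^2(p)}\le2^M$. Suppose that, for every $b'$, an algorithm returns $\Phi(u,x)$ to $b'$ bits in time $\operatorname{poly}(M,b')$, with probability at least $\delta$ over $u\sim p$ and its own randomness. Then, for every $u^*$ and $b$ of size at most $M$, a randomized algorithm returns $\Phi(u^*,x)$ to $b$ bits in time $\operatorname{poly}(M/\delta)$, with probability at least $1/\operatorname{poly}(M/\delta)$.*

See Appendix A.5 for the proof.

### 6.3 The dichotomy

We can now state our main result.

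**Theorem 6.3.** *Assume A1 and A2.*

1. *If no two consecutive layers are wide, then $\Phi(u,x)$ can be calculated exactly for all $u$ and $x$.*
2. *Otherwise, calculating $\Phi$ is #P-hard. Moreover, fix any $x$ and any $c>0$. Unless $\mathsf P^{\#\mathsf P}=\mathsf{BPP}$, no randomized algorithm running in time $\operatorname{poly}(N,b)$ returns $\Phi(u,x)$ to $b$ bits with probability at least $N^{-c}$ over $u\sim p$, for all $b$ and all large $N$.*
3. *In both cases, $\mathcal K_{\mathcal X}$ and the minimizer of Corollary 5.2.1 can be calculated exactly.*

*Proof.* Parts 1 and 3 were shown in Section 5, and Theorem 6.1 gives #P-hardness. The proof of that theorem recovers the answer to any #SAT instance from at most two values of $\Phi$. Suppose that an algorithm as in part 2 exists. By Lemma 4.2 and Theorem 6.2, independent runs obtain both values with inverse-polynomial probability. Theorem 2.1 then applies. $\square$

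The same boundary appears for networks that end in a linear read-out. Their predictive mean is a linear combination of the means of the last hidden neurons. With two hidden layers, each of these neurons is the output of an MLP of widths $(N,1)$, which is tractable. With three hidden layers, the widths are $(N,N,1)$, which is #P-hard.

Between the two cases of the dichotomy, the exponent of Theorem 5.1 has the right order.

**Theorem 6.4.** *Assume A1 and ETH. There is $c>0$ such that, for every large $k$, no algorithm calculates $\Phi$ in time $\mathcal O(M^{ck})$ on all MLPs of depth 3 and treewidth at most $k$. This holds for each activation and each kernel.*

See Appendix A.6 for the proof.

### 6.4 Comparison to other work

Table 2 compares these results to the best exact methods of which we are aware.

| Quantity | Previously | This paper |
|---|---|---|
| $\Phi$, one hidden layer | Closed form | |
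| $\Phi$, two hidden layers | Exponential in the width (sign) | Polynomial |
| $\Phi$, treewidth $k$ | Exponential in the width (sign MLPs) | $M^{\mathcal O(k+1)}$, optimal under ETH |
| $\Phi$, two consecutive wide layers | Presumed intractable | #P-hard, also for sampled $u$ |
| $\mathcal K_{\mathcal X}$, MLP of fixed depth | Left open by Dubé et al. | Polynomial |

Table 2: Cost of exact calculation.

In particular, with two consecutive wide layers, no efficiently evaluable formula for the features exists unless #P is tractable. Exact learning with such base predictors can instead use the implicit kernel.

## 7 Future and limitations

**Practical cost.** We have not optimized the degrees of our polynomials, and we report no experiments. Equation (4) is simple to implement, but the general algorithms would need numerical work.

**Moderate precision.** Hardness for sampled features concerns polynomially many bits. It does not exclude improvements over Monte Carlo at a few digits, such as those sought by Wu et al. (2026) in a related setting.

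**Other networks.** Our lower bounds concern MLPs, and we do not claim that every architecture of large treewidth is hard. Other activations and shared weights remain to be studied. For the ReLU, the degree of the polynomial in Theorem 5.2 grows with the depth, which may be avoidable.

## 8 Conclusion

For multilayer perceptrons, the features of an RKHS weighting can be calculated exactly as long as no two wide layers are consecutive. Beyond that point, even typical features are #P-hard. The model itself can still be learned and evaluated exactly, because its implicit kernel is tractable at every fixed depth.

# A Proofs

In A.1 and A.2, an error is **negligible** if it is below the tolerance $2^{-\operatorname{poly}(M)}$ needed to obtain $b$ bits through Lemma 4.1. Each truncation parameter is chosen after those that precede it.

## A.1 Proof of Theorem 5.1

Put $v=\beta u$. Given the earlier neurons, $z_i$ is Gaussian with mean and variance

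$$\mu_i=\sum_{e\to i}v_eh_e,\qquad s_i=\zeta^2\sum_{e\to i}h_e^2\ge\zeta^2,$$

where the inequality comes from the bias. Writing $\mathcal N(z;\mu,s)$ for the Gaussian density, we have

$$F(v,x)=\int\chi(z_o)\prod_i\mathcal N(z_i;\mu_i,s_i)\,\mathrm dz.$$

**Truncating the pre-activations.** Each $z_i$ has density at most $1/\zeta$. By Lemma 4.2, its second moment is at most $2^{\operatorname{poly}(M)}$. The probability that $|\log|z_i||>Y$ for some $i$ is thus at most $2^{\operatorname{poly}(M)}e^{-Y}$. By Cauchy–Schwarz, discarding this event causes a negligible error for some integer $Y=\operatorname{poly}(M)$. We substitute $z_i=\varsigma_ie^{y_i}$, with $\varsigma_i=\pm1$ and $|y_i|\le Y$.

**Factorizing the integrand.** Fourier inversion gives

$$\mathcal N(z;\mu,s)=\frac1{2\pi\mathrm i}\int_{-\mathrm i\infty}^{\mathrm i\infty}e^{\xi(\mu-z)+s\xi^2/2}\,\mathrm d\xi.$$

In the sectors $3\pi/8\le|\arg\xi|\le\pi/2$, we have $\operatorname{Re}\xi^2\le-|\xi|^2/\sqrt2$. Cauchy's theorem therefore lets us move the contour to the rays $\arg\xi=\pm3\pi/8$. For $z<0$, we first use $\mathcal N(z;\mu,s)=\mathcal N(-z;-\mu,s)$. With $\varsigma=\operatorname{sign}z$, we obtain

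$$|z|\,\mathcal N(z;\mu,s)=\sum_{\epsilon=\pm1}\frac{\epsilon}{2\pi\mathrm i}\int_{\mathbb R}\xi z\,e^{\xi(\mu-z)+s\xi^2/2}\,\mathrm d\eta,\qquad \xi=\varsigma e^{\eta+3\pi\mathrm i\epsilon/8}. \tag{5}$$

We apply (5) to each neuron. The truncated integral becomes a sum over the signs $(\varsigma_i,\epsilon_i)$ and an integral over the variables $(y_i,\eta_i)$ of

$$\chi(z_o)\prod_i\Big[\frac{\epsilon_i}{2\pi\mathrm i}\,\xi_iz_ie^{-\xi_iz_i}\prod_{e\to i}\exp\Big(v_e\xi_ih_e+\frac{\zeta^2}2\xi_i^2h_e^2\Big)\Big]. \tag{6}$$

Each factor involves one neuron or two adjacent neurons.

**Bounding the integrand.** For fixed signs, $\chi(z_j)$ is either constant or equal to $e^{y_j}$, so (6) is entire in each variable. Allow one variable to have imaginary part at most $1/8$ in absolute value. Then $|\arg(\xi_iz_i)|<\pi/2$, so $|e^{-\xi_iz_i}|\le1$. Also, each nonzero $\xi_ih_e$ makes an angle at most $\pi/8+1/8<\pi/6$ with the imaginary axis. Hence $\operatorname{Re}(\xi_ih_e)^2\le-|\xi_ih_e|^2/2$, and

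$$\Big|\exp\Big(v_e\xi_ih_e+\frac{\zeta^2}2\xi_i^2h_e^2\Big)\Big|\le\exp\Big(\frac{2v_e^2}{\zeta^2}-\frac{\zeta^2|\xi_ih_e|^2}8\Big). \tag{7}$$

Keeping the decaying term of (7) for the biases only, we bound (6) at real points by

$$2^{\operatorname{poly}(M)}\prod_i\exp\big(\eta_i-\zeta^2e^{2\eta_i}/8\big).$$

This justifies exchanging the integrals. Each factor of this product has integral $\mathcal O(1/\zeta)$, of which at most $(1+8/\zeta^2)e^{-H}$ comes from $|\eta_i|>H$. Restricting to $|\eta_i|\le H$ is therefore negligible for some integer $H=\operatorname{poly}(M)$.

**Discretizing.** By (7), the integrand is bounded by some $B=2^{\operatorname{poly}(M)}$ when any one variable moves within complex distance $1/8$ of its interval. Cut each interval into panels of length $1/8$. On each panel, use the Clenshaw–Curtis rule with $D$ nodes. Its weights are explicit and positive, and it is exact for degrees below $D$.

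By Cauchy's estimates, the Taylor polynomial of degree $D-1$ at the center of a panel has error at most $2B\,2^{-D}$ on that panel. The quadrature error is thus at most $4B\,2^{-D}$ per unit length. Replacing the integrals one at a time gives a total error of $2^{\operatorname{poly}(M)-D}$, which is negligible for some $D=\operatorname{poly}(M)$.

**Summing.** Each neuron now has $\operatorname{poly}(M)$ states $(\varsigma_i,\epsilon_i,y_i,\eta_i)$. The sum has $2^{\operatorname{poly}(M)}$ terms, each a product of $\operatorname{poly}(M)$ factors bounded by $2^{\operatorname{poly}(M)}$. We may therefore round every factor to $\operatorname{poly}(M)$ bits. This rounding takes polynomial time, since an exponential factor with a large argument rounds to zero.

A tree decomposition with bags of size $\mathcal O(k+1)$ can be found in time $2^{\mathcal O(k)}\operatorname{poly}(M)$ (Korhonen, 2021). Eliminating the neurons along it evaluates the sum with $M^{\mathcal O(k+1)}$ operations on numbers of polynomial length. $\square$

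## A.2 Proof of Theorem 5.2

We calculate the expectation in Lemma 4.1. Let $z_i$ and $z'_i$ be the pre-activations of the two copies of the network. Let $h$ and $h'$ be their vectors of values at layer $\ell$, including the constant 1, with layer 0 holding the instances. Attach two Fourier variables $\omega_i,\omega'_i$ to each neuron, and define

$$H_\ell:=(\|h\|^2,\langle h,h'\rangle,\|h'\|^2),\qquad\Omega_\ell:=\sum_{i\in\text{layer }\ell}(\omega_i^2,\,2\beta\omega_i\omega_i',\,\omega_i'^2).$$

Put $a=\zeta^2/(2-2\beta^2)$. Given the earlier layers, the pre-activations of layer $\ell$ have characteristic function $e^{-a\langle\Omega_\ell,H_{\ell-1}\rangle}$. Since $\|h\|,\|h'\|\ge1$, we have

$$\langle\Omega_\ell,H_{\ell-1}\rangle\ge(1-\beta)\sum_{i\in\text{layer }\ell}(\omega_i^2+\omega_i'^2). \tag{8}$$

**Truncating.** By Gaussian tails, Lemma 4.2 and Cauchy–Schwarz, the event that some weight exceeds a suitable $\operatorname{poly}(M)$ contributes negligibly. Outside this event, all pre-activations lie in $[-R,R]$ for an integer $R$. We can take $R=M^{\mathcal O(L)}$ for the ReLU and $R=M^{\mathcal O(1)}$ for the sign. This is the only place where the running time depends on $L$.

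We restrict the pre-activations to this range and apply Fourier inversion. Up to a known power of $2\pi$, it remains to integrate

$$\chi(z_o)\chi(z_o')\prod_{\ell=1}^Le^{-a\langle\Omega_\ell,H_{\ell-1}\rangle}\prod_ie^{-\mathrm i(\omega_iz_i+\omega_i'z_i')}. \tag{9}$$

By (8), restricting the Fourier variables to $[-R',R']$ is negligible for some integer $R'=\operatorname{poly}(M)$.

**Expanding.** The resulting box has volume $2^{\operatorname{poly}(M)}$. On it, each exponential in (9) has modulus at most 1 and an argument bounded by $\operatorname{poly}(M)$. For a large enough $D=\operatorname{poly}(M)$, its Taylor polynomial of degree $D$ is within $2^{-D}$ of it. Replacing all the exponentials by these polynomials is then negligible.

Write $P_i$ for the polynomial that replaces the last factor for neuron $i$. The factor for layer $\ell$ becomes

$$\sum_{\nu\in\mathbb N^3,\ |\nu|\le D}\frac{(-a)^{|\nu|}}{\nu!}\,H_{\ell-1}^\nu\,\Omega_\ell^\nu.$$

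The variables of different layers now separate. The integral is a product of matrices with $\mathcal O(D^3)$ rows and columns. Apart from the displayed coefficients, the matrix of a layer $\ell<L$ has entries

$$\int\Omega_\ell^\nu H_\ell^{\nu'}\prod_{i\in\text{layer }\ell}P_i. \tag{10}$$

**Calculating the entries.** Both $\Omega_\ell$ and $H_\ell-(1,1,1)$ are sums over the neurons of the layer. Hence (10) equals $\nu!\,\nu'!$ times the coefficient of $s^\nu t^{\nu'}$ in the formal power series

$$e^{t_1+t_2+t_3}\Big(\int e^{s_1\omega^2+2\beta s_2\omega\omega'+s_3\omega'^2+t_1\chi(z)^2+t_2\chi(z)\chi(z')+t_3\chi(z')^2}P\;\mathrm dz\,\mathrm dz'\,\mathrm d\omega\,\mathrm d\omega'\Big)^{N_\ell}.$$

After splitting according to the signs of $z$ and $z'$, each coefficient of the inner series is a sum of integrals of polynomials over four-dimensional boxes. The same is true of the entries for the last layer, which has one neuron. These integrals, the power of the six-variable series truncated at degree $2D$, and the matrix product all take polynomial time in exact rational arithmetic. $\square$

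## A.3 Proof of Theorem 6.1

Consider a system of $r$ integer inequalities, with solution set

$$\mathcal Z=\{y\in\{0,1\}^q:\ C_jy\le d_j\text{ for }j=1,\dots,r\}.$$

A #SAT instance can be written this way with one variable per literal. We require opposite literals to sum to 1, and each clause to sum to at least 1. Every element of $\mathcal Z$ then has Hamming weight $q/2$.

Let $\ell$ and $\ell+1$ be wide layers, so that $\ell+2\le L$, and take $N=3q+r$. Let $M=\operatorname{poly}(N)$ bound $n$, $q$, $r$, $\|x\|$, $\zeta^{\pm1}$ and the entries of the system. We construct means $v$ of polynomial size. By Lemma 4.1, the center $u=v/\beta$ then gives access to $F(v,x)$.

Write $w=v+\varepsilon$. Each pre-activation is the sum of a **signal** $\sum_ev_eh_e$ and a **noise** $\sum_e\varepsilon_eh_e$. For $R\ge1$, let $\mathcal E$ be the event that all $|\varepsilon_e|\le R$. Then $\Pr[\mathcal E^c]\le2ne^{-R^2/2\zeta^2}$. On $\mathcal E$, a neuron whose incoming values are bounded by $Z$ has noise at most $MRZ$.

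### The sign activation

All means are zero unless specified. The values $h_1,\dots,h_q$ of layer $\ell$ are then independent uniform signs, and we put $y_i=(1+h_i)/2$. Let $A=4MR$.

- Neuron $j\le r$ of layer $\ell+1$ has signal $A(d_j+\frac12-C_jy)$. Call its value $g_j$.
- The first neuron of layer $\ell+2$ has signal $A(\sum_jg_j-r+1)$.
- In each later layer, the first neuron has signal $A$ times the value of the previous first neuron.

On $\mathcal E$, each of these signals exceeds the noise in absolute value. The output is then $+1$ exactly when $y\in\mathcal Z$. Therefore

$$\big|F(v,x)+1-2^{1-q}|\mathcal Z|\big|\le2\Pr[\mathcal E^c], \tag{11}$$

which determines $|\mathcal Z|$ for some $R=\operatorname{poly}(M)$. This construction works for any system of inequalities, and needs only $N_\ell\ge q$ and $N_{\ell+1}\ge r$.

### The ReLU activation

For $h\ge0$, the distance from $h$ to $\{0,1\}$ is

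$$\operatorname{dist}(h)=h_+-2(h-\tfrac12)_++2(h-1)_+.$$

Put $\vartheta=1/(8M)$ and $A=320M^6R^2$. The following neurons are **active**.

- In layer $\ell$, there are $q$ neurons with zero means. Their values form a vector $h$.
- In layer $\ell+1$, each $i\le q$ has three neurons, with signals $Ah_i$, $A(h_i-\frac12)$ and $A(h_i-1)$. Call their values $g_{i1},g_{i2},g_{i3}$.
- Also in layer $\ell+1$, each $j\le r$ has a constraint neuron, with signal $A(C_jh-d_j-\frac12)$ and value $g'_j$.
- In layer $\ell+2$, one neuron, the **gate**, has signal $A^2\vartheta-A\sum_i(g_{i1}-2g_{i2}+2g_{i3})-A\sum_jg'_j$.
- In each later layer, one neuron has signal $4R(g-1)$, where $g$ is the value of the previous active neuron.

Every other neuron has the constant signal $-A'$. Since the depth is fixed, on $\mathcal E$ the inputs and active values are bounded by some $Z=\operatorname{poly}(M,R)$, as long as the other neurons output zero. With $A'=2MRZ$, induction on the layers shows that they do.

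**The gate.** On $\mathcal E$, we have $h_i\le M^2R$. The neurons of layer $\ell+1$ thus have noise at most $M^3R^2<A/4$ and values at most $4AM^4R$. It follows that the pre-activation of the gate is

$$A^2\Big(\vartheta-\sum_i\operatorname{dist}(h_i)-\sum_j(C_jh-d_j-\tfrac12)_++\mathrm{err}\Big),\qquad|\mathrm{err}|\le\frac{10M^5R^2}{A}=\frac\vartheta4. \tag{12}$$

An active neuron after the gate has noise at most $R(1+g)$. The output is therefore zero if the gate is zero, and at least 3 if the gate is at least 3.

**Separating the constraints.** Let $\phi^\circ$ be the output, under the same noise $\varepsilon$, of the network built from the empty list of constraints. Let $y\in\{0,1\}^q$ be the point nearest to $h$. We claim that, on $\mathcal E$,

$$\phi=\phi^\circ\,\mathbb 1[y\in\mathcal Z]. \tag{13}$$

If $\|h-y\|_1>2\vartheta$, both gates are zero by (12). Otherwise $|C_j(h-y)|\le1/4$ for all $j$, and there are two cases.

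- If $y\in\mathcal Z$, each constraint neuron has signal at most $-A/4$ and outputs exactly zero. The two networks then agree.
- If $y\notin\mathcal Z$, some constraint term in (12) is at least $1/4$. The gate is zero, and so is $\phi$.

This proves (13).

**Using symmetry.** Permute the $q$ active neurons of layer $\ell$ together with their triples in layer $\ell+1$. This preserves the means of the unconstrained network, the law of $\varepsilon$ and the event $\mathcal E$. Hence

$$c_1:=\mathbb E\big[\phi^\circ\,\mathbb 1_{\mathcal E}\,\mathbb 1[y=y^0]\big]$$

is the same for every $y^0$ of weight $q/2$. By (13), $\mathbb E[\phi\,\mathbb 1_{\mathcal E}]=c_1|\mathcal Z|$.

**Recovering the count.** On $\mathcal E$, we have $h_i=(t_i)_+$, where $t_i$ is the bias noise of neuron $i$, plus its input noise when $\ell=1$. The $t_i$ are independent centered Gaussians with variance between $\zeta^2$ and $\zeta^2(1+M^2)$. The event that $|t_i-y^0_i|\le\vartheta/(4q)$ for all $i$ thus has probability $\pi_0\ge2^{-\operatorname{poly}(M)}$, independently of $R$. On its intersection with $\mathcal E$, Equation (12) gives $\phi^\circ\ge3$. So $c_1\ge\pi_0-\Pr[\mathcal E^c]$.

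By Lemma 4.2 and Cauchy–Schwarz,

$$\mathbb E[\phi\,\mathbb 1_{\mathcal E^c}]\le\operatorname{poly}(M,R)\,e^{-R^2/4\zeta^2}.$$

For some $R=\operatorname{poly}(M)$, we therefore have $c_1\ge\pi_0/2$, and polynomially many bits of $F(v,x)$ give $c_1|\mathcal Z|$ within $2^{-q-3}c_1$.

Repeat the construction, with the same $N$, $M$ and $R$, for the single constraint $\sum_{i\le q/2}(1-y_i)+\sum_{i>q/2}y_i\le0$. It has exactly one solution, so this gives $c_1$ to the same accuracy. The ratio of the two answers is at distance less than $1/2$ from $|\mathcal Z|$. $\square$

## A.4 Proof of Lemma 6.1

Let $J=\lceil CA/\delta\rceil$ for a large absolute constant $C$. Put $I=J^2$ and $b'=\lceil I\log_2(8I/\Delta)\rceil$. All implied constants below are absolute and independent of $C$.

**An auxiliary polynomial.** Since $(J+1)^2>I$, linear algebra gives a nonzero rational polynomial $Q(t,y)$, of degree at most $J$ in each variable, with $Q(t_i,y_i)=0$ for all $i$. Scale it so that its largest coefficient has modulus 1. The function $G(t):=Q(t,f(t))$ is at most $2^{\mathcal O(AJ)}$ in modulus for $|t|\le5$. At each accurate index, $|G(t_i)|\le2^{\mathcal O(AJ)-b'}$.

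Choose $r=\lceil\delta I\rceil$ accurate indices, and let $P$ interpolate $G$ at the corresponding nodes. For $t\in[0,1]$, Hermite's remainder formula gives

$$|G(t)-P(t)|=\Big|\frac1{2\pi\mathrm i}\oint_{|s|=5}\frac{G(s)}{s-t}\prod_i\frac{t-t_i}{s-t_i}\,\mathrm ds\Big|\le2^{\mathcal O(AJ)}4^{-r}.$$

The nodes are at least $\Delta/I$ apart, so Lagrange's formula gives

$$|P(t)|\le r(I/\Delta)^r\,2^{\mathcal O(AJ)-b'}\le2^{\mathcal O(AJ)}4^{-r}.$$

Consequently,

$$|Q(t,f(t))|\le2^{\mathcal O(AJ)-\delta J^2}\qquad\text{for all }t\in[0,1]. \tag{14}$$

**A point where $Q$ does not degenerate.** Put $\eta=2^{-2A}$. Among $J+1$ equally spaced points spanning $[1-\eta,1]$, choose $t^*$ to maximize the largest coefficient, in modulus, of $Q^*(y):=Q(t^*,y)$.

By Lagrange's formula, the coefficients of a polynomial of degree at most $J$ are bounded by its largest modulus on these points, multiplied by

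$$\sum_{i=0}^J\frac{2^J}{(\eta/J)^J\,i!\,(J-i)!}\le(4e/\eta)^J.$$

Apply this to the coefficient of each power of $y$ in $Q$. It shows that $Q^*$ has a coefficient of modulus at least $2^{-\mathcal O(AJ)}$. Also, Cauchy's estimate gives $|f'|\le2^{A-2}$ on $[0,1]$, so $|f(t^*)-f(1)|\le2^{-b-2}$.

**Extracting the value.** Write $Q^*(y)=a\prod_j(y-\rho_j)$. Its coefficients are at most $|a|\prod_j(1+|\rho_j|)$ in modulus. Suppose that $y^*:=f(t^*)$ is at distance at least $2^{-b-2}$ from every root. Since $|y^*|\le2^A$ and $b\le A$, we get $1+|\rho_j|\le2^{\mathcal O(A)}|y^*-\rho_j|$ for all $j$. Hence $|Q^*(y^*)|\ge2^{-\mathcal O(AJ)}$, which contradicts (14) when $C$ is large.

Some root is therefore within $2^{-b-1}$ of $f(1)$. The algorithm lists all the roots to accuracy $2^{-b-1}$, which takes polynomial time (Pan, 2002). It never needs to know which indices are accurate. $\square$

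## A.5 Proof of Theorem 6.2

Both kernels extend to complex $u$ through the bilinear scalar product. For the Gaussian kernel, $|\mathcal K(u,w)|\le e^{\|\operatorname{Im}u\|^2/2\gamma^2}$. For the exponential kernel, $\|\mathcal K(u,\cdot)\|_{L^2(p)}=e^{\sigma^2\|\operatorname{Re}u\|^2/4\gamma^4}$. By dominated convergence and Cauchy–Schwarz, $\Phi(\cdot,x)$ is entire, and

$$|\Phi(u,x)|\le2^Me^{\|u\|^2/2\gamma^2}. \tag{15}$$

Draw $u_0\sim p$, and define $u(t)=(1-t)u_0+tu^*$ and $f(t)=\Phi(u(t),x)$. The desired value is $f(1)$.

For $0\le t\le1/2$, the Kullback–Leibler divergence of the law of $u(t)$ from $p$ is at most $2nt^2+t^2\|u^*\|^2/(2\sigma^2)$. By Pinsker's inequality, there is $\Delta=1/\operatorname{poly}(M/\delta)$ such that the total variation distance is at most $\delta/2$ for all $t\in[0,\Delta]$. The given algorithm is thus accurate at each such $u(t)$ with probability at least $\delta/2$.

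By Markov's inequality, $\|u_0\|^2\le8n\sigma^2/\delta$ except with probability at most $\delta/8$. When this holds, (15) gives $|f|\le2^A$ on $|t|\le5$, for a fixed integer $A=\operatorname{poly}(M/\delta)$ that we take to be at least $b$.

Take $I$ and $b'$ from Lemma 6.1 with the fraction $\delta/4$, and run the given algorithm at $u(t_1),\dots,u(t_I)$. The fraction of accurate answers has expectation at least $\delta/2$. It is therefore at least $\delta/4$ with probability at least $\delta/4$. Lemma 6.1 thus applies with probability at least $\delta/8$, and we return the real part of a uniformly chosen element of its list.

The runs read only polynomially many digits of the $u(t_i)$. The coordinates of these vectors have densities bounded by $\operatorname{poly}(M)$. Polynomially many fair coins therefore reproduce the joint law of those digits up to total variation $\delta/16$. The success probability is at least $\delta/(16\sqrt I)$. $\square$

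## A.6 Proof of Theorem 6.4

Fix $\sigma$, $\gamma$, $x$ and $k'=\lfloor k/2\rfloor\ge1$. For each activation, we reduce an instance on $q$ variables to one calculation of size $M\le2^{Cq/k'}$, for large $q$, where $C$ does not depend on $k$. A running time $\mathcal O(M^{ck})$ would then be $\mathcal O(2^{3Ccq})$, which contradicts ETH for small $c$.

**The sign activation.** We use 1-in-3-SAT with $\mathcal O(q)$ clauses. Under ETH it has no subexponential algorithm, by the sparsification lemma (Impagliazzo et al., 2001) and the standard linear reduction from 3-SAT.

Each clause says that a sum of three literals equals 1. Split the clauses into $k'$ groups of nearly equal size, and combine each group into one equation by using its sums as digits in base 4. No carries occur, so the solutions are unchanged. This gives $2k'$ inequalities with entries at most $2^{\mathcal O(q/k')}$. Equation (11) counts their solutions using an MLP of widths $(q,2k',1)$, whose treewidth is at most $2k'$.

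**The ReLU activation.** We use piecewise linear penalties, similar to those of Froese et al. (2025). Split the variables of a 3-SAT formula into $k'$ groups. Encode the assignment of each group by an integer $y_i\in\{0,\dots,S-1\}$, where $S=2^{\lceil q/k'\rceil}$.

A clause involves at most three groups $i,j,l$. It is therefore equivalent to $y_i+Sy_j+S^2y_l\in E$, for a nonempty set $E\subset\{0,\dots,S^3-1\}$ depending on the clause. Define

$$P(h)=\sum_i\operatorname{dist}\big(h_i,\{0,\dots,S-1\}\big)+\sum_{\text{clauses}}\operatorname{dist}\big(h_i+Sh_j+S^2h_l,\,E\big).$$

For $h\ge0$, this is a constant plus a combination of $N=\operatorname{poly}(q,S)$ ReLUs of affine functions, with polynomially bounded coefficients. Put $\vartheta=1/(8S^2)$. If $P(h)\le2\vartheta$, then at the nearest grid point each clause's linear form is an integer within $1/2$ of its set $E$. That grid point satisfies the formula.

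Build an MLP of widths $(k',N,1)$, whose treewidth is at most $k'+1$, as in A.3. The first layer has zero means and values $h$. The second layer holds the ReLU terms of $P$, scaled by $A$. For a large enough $A=\operatorname{poly}(q,S,R)$, the output has pre-activation $A^2(\vartheta-P(h)+\mathrm{err})$ on $\mathcal E$, with $|\mathrm{err}|\le\vartheta/4$.

If the formula is unsatisfiable, the output vanishes on $\mathcal E$, so $F\le\operatorname{poly}(q,S,R)\,e^{-R^2/4\zeta^2}$. If it is satisfiable, then $P(h)\le\vartheta/4$ whenever the first-layer pre-activations lie in a cube of side $1/\operatorname{poly}(q,S)$ around a solution. This gives $F\ge2^{-\operatorname{poly}(q,S)}-\Pr[\mathcal E^c]$.

For some $R=\operatorname{poly}(q,S)$, the two cases are distinguished by $\operatorname{poly}(q,S)$ bits of $F$. The calculation therefore has size $\operatorname{poly}(q,S)=2^{\mathcal O(q/k')}$. $\square$
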